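# Resuming After the Fallback: Near-Optimal Calibration of Runtime Monitors for Fallback-Safe MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that distrusts its learned perception can stay safe by executing a fallback plan, but it can finish its task only if it later resumes. The end-to-end guarantee of Sinha, Schmerling and Pavone for Fallback-Safe model predictive control (MPC) covers a robot that never resumes. We extend it to episodes with $H$ monitored steps and up to $K\le H$ alarms, under any fixed resumption rule. We assume a recovery set, a reliable and feasible start, and independent calibration episodes from the deployment environment distribution with real-time ground truth. Alarms may affect later faults arbitrarily. We show that

$$O\big(\min\{K^2,\ K\ln(eH/K)+\ln(1/\delta)\}/\delta\big)$$

calibration episodes in expectation, all of them safe, yield a system that is safe with probability at least $1-\delta$. Its monitor never alarms at a score too low to accompany a fault. Conversely, for $H\ge5$ and $\delta\le1/128$, any procedure that limits both constraint violations and such alarms to probability $\delta$ needs $\Omega(K\min\{K,\ln(eH/K)\}/\delta)$ episodes in the worst case. The bounds agree up to constants whenever $\delta\ge(K/(eH))^K$ or $\ln(eH/K)\ge K$.

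## I. INTRODUCTION

Learned perception can fail without warning on out-of-distribution (OOD) inputs. A common defense is a runtime monitor that watches an anomaly score and triggers a fallback when the score is high. Many causes of OOD inputs are temporary. An aircraft that brakes in a rain shower should taxi on when the shower passes, and a drone that lands because of glare should take off again.

Sinha, Schmerling and Pavone [1] combined a robust MPC, which always holds a perception-free fallback plan, with a conformally calibrated monitor. Their main result [1, Thm. 2] bounds the probability of safety from below by

$$1-\delta-\frac1{|\mathcal A|+1}-\mathrm{TV}.\tag{1}$$

Here $|\mathcal A|$ counts the calibration episodes that contain a perception fault. The term $\mathrm{TV}$ is a total variation distance between the first-fault distributions in calibration and in deployment. They drop it when the environment distribution is unchanged and calibration uses a supervisor who alarms exactly at faults [1, Cor. 1]. Their first alarm is final, and they leave a return to nominal operation to future work.

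The obstacle to returning is statistical. Before the first alarm, the trajectory does not depend on the monitor's threshold. Afterwards it does, because the threshold determines when and where the robot stops and restarts. A lower threshold can therefore lead the robot into faults that are harder to detect. The risk need not be monotone or Lipschitz in the threshold, and no amount of data from the supervisor of [1] suffices (Example 1).

We remove this obstacle by choosing the alarms in calibration adaptively. We also determine what resumption costs. The number of episodes grows linearly in $K$ when the horizon is comparable to $K$, and quadratically when the horizon is exponentially long.

**Related Work:** The monitor of [1] builds on the warning system of Luo et al. [2]. Feldman et al. [3] prove a related miss-rate guarantee for trajectories of the unmodified policy. Switching back to a learned controller appears in the Neural Simplex architecture [4]. Tabbara et al. [5] allow repeated, conformally calibrated switching and point out the shift that it causes. They evaluate the switched policy on fresh trajectories, which measures its risk but does not bring that risk to a prescribed level. Huriot et al. [6] control a long-run fraction of steps, whereas we control the probability of any violation in an episode.

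The closest statistical work concerns thresholds that influence their own data. Li et al. [7] obtain two-sided risk control, as we do in Lemma 3, when the data distribution is Lipschitz in the threshold. Other methods rely on a contraction [8], a bound on the policy-induced shift [9], or likelihood ratios between policies [10]. We use only the fact that the threshold acts through at most $K$ alarms in $H$ steps.

Our simpler procedure fits one stage at a time on fresh data, as in forward training [11] and stagewise conformal calibration [12]. Our faster procedure is a form of noisy binary search [13], [14]. To our knowledge, its choice of pivots, its episode bound and our lower bound are new. Appendix B gives further credits.

**Contributions:** Under the assumptions stated in the abstract:

1. We prove an end-to-end guarantee for Fallback-Safe MPC with resumption. It has no term for the shift caused by the monitor (Theorem 2).
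2. We show how to find, with high confidence, a single threshold whose miss probability lies in $[(1-\epsilon)\delta,\delta]$, or else to certify that a monitor that never alarms meets the tolerance (Lemma 3).
3. For $H\ge5$ and $\delta\le1/128$, we prove a lower bound for all adaptive procedures and all history-dependent monitors that rarely alarm below every possible fault score (Theorem 3). It matches the upper bound unless $\delta$ is exponentially small, and is always within a factor $O(\sqrt{\ln(1/\delta)})$.

We set up the problem in §II and describe the controller in §III. Calibration is the subject of §IV, and §V gives the lower bound. Proofs are in the appendices.

## II. PROBLEM FORMULATION

We adopt the model of [1]:

$$x_{t+1}=f(x_t,u_t,w_t),\qquad (w_t,z_t)\sim p_\rho(\cdot\mid w_{0:t-1},z_{0:t-1},x_{0:t}).\tag{2}$$

The state is $x_t$, the input is $u_t$, the disturbance $w_t$ lies in a known set $\mathcal W$, and $z_t$ is an observation. A hidden environment $\rho$ is drawn once per episode. The law of $(\rho,x_0)$ and the kernels $p_\rho$ together form the *context*, which is unknown. All maps are assumed measurable.

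From $z_{0:t}$ the robot computes a state estimate $\hat x_t$ and an anomaly score $a_t\in\mathbb R$. Neither is assumed accurate. The robot also has an exact partial measurement $y_t=g(x_t)$. An episode consists of an initial step $t=0$ and monitored steps $t=1,\dots,H$.

**Definition 1 (Safety).** An episode is *safe* if $x_t\in\mathcal X$ for $0\le t\le H+1$ and $u_t\in\mathcal U$ for $0\le t\le H$, where $\mathcal X$ and $\mathcal U$ are given constraint sets.

**Definition 2 (Fault).** Fix an error set $\mathcal E$ containing $0$. Step $t$ has a *fault* if $x_t-\hat x_t\notin\mathcal E$.

Since the kernels in (2) depend on the whole state history, a fallback maneuver can change all later scores and faults. We place no restriction on this dependence.

## III. FALLBACK-SAFE MPC WITH RESUMPTION

The control layer needs only a small change from [1]. We first recall its plans and then describe how the robot resumes.

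### A. Recovery Sets and Plans

**Assumption 1 (Recovery Set).** We know a set $\mathcal X_R\subseteq\mathcal X$ and a $\mathcal U$-valued policy $\pi_R$ such that $f(x,\pi_R(g(x)),w)\in\mathcal X_R$ for all $x\in\mathcal X_R$ and $w\in\mathcal W$.

A *plan* is a sequence $u^F_0,\dots,u^F_T$ of policies that use only $y$, followed by $\pi_R$ forever. Its tube consists of sets satisfying

$$\mathcal R_0\supseteq\hat x_t+\mathcal E,\qquad \mathcal R_{j+1}\supseteq\{f(x,u^F_j(g(x)),w):x\in\mathcal R_j,\ w\in\mathcal W\}.$$

The tubes in [1, Lemma 1] have this property because $0\in\mathcal E$. The MPC minimizes a task cost over a nominal input sequence and a plan. The first nominal input must equal $u^F_0(y_t)$, and the plan must satisfy

$$\mathcal R_j\subseteq\mathcal X,\quad u^F_j(g(\mathcal R_j))\subseteq\mathcal U\quad(0\le j\le T),\qquad \mathcal R_{T+1}\subseteq\mathcal X_R.\tag{3}$$

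**Assumption 2 (Start).** Almost surely, step $0$ has no fault and the MPC is feasible there.

### B. Resuming After an Alarm

**Definition 3 (Monitor, Legs).** A *monitor* is a possibly randomized rule that, when consulted, either alarms or stays silent. At step $t$ it may use $z_{0:t}$, $y_{0:t}$ and its past decisions.

It is consulted at step $1$ and at the step after each silent consultation. After an alarm, a *resumption rule* decides when, if ever, it is consulted again. The $K$-th alarm is final, where $1\le K\le H$. *Leg $k$* consists of the consulted steps preceded by exactly $k-1$ alarms. A *miss* is a silent consultation at a fault.

The resumption rule is fixed before calibration and may use past measurements and alarms. For example, it may wait for a dwell time, or until the score falls below a preset level. The case $K=1$ is that of [1]. Taking $K=H$ and resuming at the next step allows unrestricted switching.

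> **Algorithm 1: Fallback-Safe MPC with resumption.** For $t=0,\dots,H$:
> 1. If $t=0$, or if the monitor is consulted and stays silent, solve the MPC. If it is feasible, replace the stored plan by the new one.
> 2. Apply the next policy of the stored plan to $y_t$.

When the plan has just been replaced, step 2 applies the nominal input. Keeping the old plan when the MPC is infeasible is a known device [15], also used in [1].

**Theorem 1 (Safety Without Misses).** Under Assumptions 1 and 2, almost every episode of Algorithm 1 that has no miss is safe.

*Proof.* Appendix C. ∎

## IV. CALIBRATING A MONITOR THAT RESUMES

It remains to make misses unlikely.

**Assumption 3 (Calibration Episodes).** Calibration and deployment episodes use the same context and controller, with independent randomness. During calibration, a supervisor also sees $x_t$ before deciding whether to alarm at step $t$.

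A *calibration procedure* chooses the supervisor's alarms adaptively, decides when to stop, and outputs a monitor. A monitor that always alarms is safe, so a meaningful guarantee must exclude it.

**Definition 4 (Baseless Alarm).** Let $a_*\in[-\infty,\infty]$ be the largest value such that, under every causal alarm strategy, supervised or not, all consulted faults almost surely have score at least $a_*$. An alarm at a score below $a_*$ is *baseless*.

The monitor of [1] never alarms below the smallest fault score in its data, so it raises no baseless alarms. We ask for slightly less.

**Definition 5 (Validity).** A procedure is *$\delta$-valid* if, for every system and context satisfying Assumptions 1–3:

1. all calibration episodes are safe almost surely;
2. the deployed episode is unsafe with probability at most $\delta$;
3. the deployed episode has a baseless alarm with probability at most $\delta$.

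Probabilities include the randomness of calibration. The procedure may know everything except the context. We write $N^*(K,H,\delta)$ for the infimum, over $\delta$-valid procedures, of the worst-case expected number of calibration episodes.

**Example 1 (Supervised Data Can Be Insufficient).** Let $K,H\ge2$. Step 1 has score $1$ and is faulty with probability $1/2$. If it is not faulty but an alarm is raised, step 2 has score $0$. This second step is faulty in context A and not in context B. All other steps have score $-1$ and no fault. Appendix H realizes both contexts on a plant where every miss causes a collision and the measurements reveal no fault before it is missed, except through the scores.

A supervisor who alarms exactly at faults collects identically distributed data in A and B. A monitor built from these data may stay silent at step 1, or alarm there and stay silent at score $0$. Either choice is unsafe with probability $1/2$ in A. Its remaining choice is to alarm both times, which is baseless with probability $1/2$ in B. The two error probabilities thus sum to at least $1/2$. No such procedure is $\delta$-valid for $\delta<1/4$.

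We therefore calibrate by imitating candidate monitors. The *run* of a monitor is its record of consulted steps, up to and including the first miss. The supervisor can sample a run safely. It copies the monitor until the monitor would miss, records that miss, and alarms at this and every later consultation. Theorem 1 then applies.

### A. One Threshold per Leg

Given $\lambda_1,\dots,\lambda_K$, consider the monitor that alarms in leg $k$ when $a_t\ge\lambda_k$.

> **Algorithm 2: Calibration by legs.** Input: integers $1\le r\le n$. For $k=1,\dots,K$:
> 1. Sample $n$ runs with thresholds $\lambda_1,\dots,\lambda_{k-1}$ in the earlier legs and threshold $\infty$ in leg $k$.
> 2. For a run that ends with a miss in leg $k$, let $S_k$ be its largest score in that leg. For any other run, let $S_k=\infty$.
> 3. Let $\lambda_k$ be the $r$-th smallest of the $n$ values of $S_k$.

**Lemma 1 (Calibration by Legs).** Under Assumption 3, Algorithm 2 uses $Kn$ episodes. The resulting monitor misses with probability at most $Kr/(n+1)$ and almost surely raises no baseless alarm.

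*Proof.* Appendix D. ∎

This costs about $K^2/\delta$ episodes, whatever the horizon. The next procedure is cheaper when the horizon is not exponentially long and $\delta$ is not extremely small.

### B. One Threshold for the Whole Episode

To break ties, draw one independent uniform *tag* $U\in[0,1]$ per episode. Order the tagged scores $(a_t,U)$ lexicographically. A threshold is now an element of $(\mathbb R\times[0,1])\cup\{\pm\infty\}$. The *$\lambda$-monitor* alarms when $(a_t,U)\ge\lambda$. Its runs are *$\lambda$-runs*, and its miss probability is $R(\lambda)$. In particular, $R(-\infty)=0$.

We bisect a *bracket* $I=(\lambda^-,\lambda^+)$ with $\lambda^-\le\lambda^+$. A pivot $\xi$ splits it into the *halves* $(\lambda^-,\xi)$ and $(\xi,\lambda^+)$. Numerical midpoints are of no use, since $R$ can vary on arbitrarily small scales. We draw pivots from observed scores, favoring steps at which a different decision leaves many possible continuations.

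Give step $t$ in leg $k$ the weight

$$v(t,k)=(1+K/H)^{H-t}\,(2H/K)^{K-k}.\tag{4}$$

A step of a $\lambda^+$-run is *disputed* if it is silent and its tagged score is at least $\lambda^-$. To *draw a pivot*, sample $m$ independent $\lambda^+$-runs. Choose one of their disputed steps with probability proportional to its weight, and return its tagged score. If no step is disputed, there is no pivot. Put

$$\Phi_0=1+\ln m+K\ln(2eH/K).$$

**Lemma 2 (Pivots).** For each context there are a function $\Phi$ from brackets to $[0,\Phi_0]$ and a class of *settled* brackets with the following properties.

- (a) If $I$ is settled, then $R(\lambda^+)\le R(\lambda^-)+1/m$.
- (b) For any $\xi\in[\lambda^-,\lambda^+)$, both halves have $\Phi\le\Phi(I)$. Both are settled if $I$ is.
- (c) If $I$ is not settled, then with probability at least $1/4$ a pivot is drawn and both halves have $\Phi\le\Phi(I)-1/16$.

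*Proof.* Appendix E. ∎

Thus $O(\Phi_0)$ bisections suffice, whichever halves we keep. Making every comparison highly reliable would cost another logarithmic factor. We instead make cheap comparisons and recheck only the endpoints that survive.

Let $\mathrm{Test}(\lambda,\gamma,p)$ sample $\lceil3\delta\gamma^{-2}\ln(2/p)\rceil$ fresh $\lambda$-runs. It returns the smaller of $\delta$ and the fraction of runs that end in a miss. Given $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$, set

$$\eta=\epsilon\delta/16,\qquad \tau=\delta-8\eta,\qquad m=\lceil1/\eta\rceil,\qquad J=\lceil\log_2(512\Phi_0)\rceil,$$

$$\gamma_i=\frac{\eta}{(i+1)^2},\qquad p_i=\frac{2^{-i}}{4000},\qquad b_0=0,\qquad b_i=b_{i-1}+\gamma_{i-1}+\gamma_i.$$

> **Algorithm 3: Calibration by weighted bisection.**
>
> $\mathrm{Refine}(I,0)$: Draw a pivot $\xi$. If there is none, return $I$. If $\mathrm{Test}(\xi,\gamma_0,p_0)>\tau$, return $(\lambda^-,\xi)$. Otherwise return $(\xi,\lambda^+)$.
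>
> $\mathrm{Refine}(I,i)$ for $i\ge1$:
> 1. Compute $I'=\mathrm{Refine}(\mathrm{Refine}(I,i-1),i-1)$.
> 2. Apply $\mathrm{Test}(\cdot,\gamma_i,p_i)$ to each endpoint of $I'$ created during this call. A lower endpoint passes if its result is at most $\tau+b_i$. An upper endpoint passes if its result is at least $\tau-b_i$.
> 3. Return $I'$ if all tested endpoints pass, and $I$ otherwise.
>
> Main loop:
> 1. Compute $(\lambda^-,\lambda^+)=\mathrm{Refine}((-\infty,\infty),J)$ and $Q=\mathrm{Test}(\lambda^+,\eta,\beta/2)$.
> 2. Output $\hat\lambda=\lambda^+$ if $Q\le\tau+5\eta$ and either $Q\ge\tau-5\eta$ or $\lambda^+=\infty$. Otherwise start again.

**Lemma 3 (Two-Sided Calibration).** Under Assumption 3, Algorithm 3 uses

$$O\left(\frac{K\ln(eH/K)+\ln(1/(\epsilon\delta\beta))}{\epsilon^2\delta}\right)$$

episodes in expectation, with an absolute implied constant. The $\hat\lambda$-monitor almost surely raises no baseless alarm. With probability at least $1-\beta$, we have $R(\hat\lambda)\le\delta$, and either $R(\hat\lambda)\ge(1-\epsilon)\delta$ or $\hat\lambda=\infty$.

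*Proof.* Appendix F. ∎

Choosing the cheaper procedure gives our main guarantee. From here on, $\Lambda=\ln(eH/K)$.

**Theorem 2 (End-to-End Guarantee With Resumption).** Suppose Assumptions 1–3 hold, $1\le K\le H$ and $\delta\in(0,1)$. One of Algorithms 2 and 3, with parameters depending only on $(K,H,\delta)$, produces a monitor under which Algorithm 1 satisfies

$$\mathrm{Prob}(\text{the deployed episode is safe})\ge1-\delta.$$

Almost surely, all calibration episodes are safe and the deployed monitor raises no baseless alarm. For an absolute constant $C$, the expected number of calibration episodes is at most

$$\frac C\delta\min\{K^2,\ K\Lambda+\ln(1/\delta)\}.$$

*Proof.* Appendix G. ∎

For $K=r=1$, Lemma 1 gives safety with probability at least $1-1/(n+1)$. Here $n$ counts all calibration episodes, while $|\mathcal A|$ in (1) counts only those with a fault. The substantial gain is for $K>1$, which (1) does not cover.

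**Remark 1 (A Changed Context).** Theorem 2 handles the shift caused by the monitor itself. Suppose deployment uses another context that satisfies Assumption 2. A miss is an event of the run, so the guarantee loses at most the expected total variation distance between the deployed monitor's runs in the two contexts. We do not claim to improve on the treatment of such external changes in [1].

## V. HOW MANY EPISODES ARE NECESSARY

The next bound applies to every procedure in Definition 5. Its output need not be a threshold monitor, and it may raise baseless alarms with probability $\delta$.

**Theorem 3 (Lower Bound).** For $H\ge5$, $1\le K\le H$ and $0<\delta\le1/128$,

$$N^*(K,H,\delta)\ge2^{-19}\,\frac{K\min\{K,\Lambda\}}\delta.$$

The bound holds on a single known plant with six states and two inputs.

*Proof.* Appendix H. ∎

The construction hides the lowest fault score in a word of $L\asymp K\min\{K,\Lambda\}$ letters. In each leg the scores rise, and the position of the alarm shows the environment how much of the word the monitor knows. The environment tracks the monitor's pace and occasionally places a fault just beyond its expected reach. A monitor that knows less than half of the word is exposed to these faults in a constant fraction of the legs. Yet a calibration episode reveals only $O(\delta)$ new letters on average.

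**Corollary 1.** Under the hypotheses of Theorem 3, if $\ln(1/\delta)\le K\Lambda$ or $\Lambda\ge K$, then

$$N^*(K,H,\delta)=\Theta\big(K\min\{K,\Lambda\}/\delta\big).$$

In particular, $N^*=\Theta(K^2/\delta)$ when $H\ge Ke^{K}$, and $N^*(H,H,\delta)=\Theta(H/\delta)$ when $\delta\ge e^{-H}$. In all remaining cases, the two bounds differ by a factor $O(\sqrt{\ln(1/\delta)})$.

*Proof.* Compare Theorems 2 and 3. If $\Lambda<K$, their ratio is at most a constant times $\min\{K,\,1+\ln(1/\delta)/(K\Lambda)\}$. Since $\Lambda\ge1$, this is at most $1+\sqrt{\ln(1/\delta)}$. ∎

## VI. CONCLUSION

Under Assumptions 1–3, Fallback-Safe MPC keeps a distribution-free safety guarantee when the robot resumes after its alarms. Calibration must then rehearse the monitor's alarms, including the false ones. Each permitted alarm adds to the worst-case cost, so unrestricted switching has no calibration budget independent of the horizon.

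We have not determined whether the additive $\ln(1/\delta)$ in Theorem 2 is necessary. Our constants are not optimized, and we report no experiments. Algorithm 2 will be the cheaper choice for moderate $K$. It would be useful to identify physical conditions, such as forgetting of past alarms, under which the lower bound no longer applies.

## APPENDIX A: GLOSSARY

| Symbol | Meaning |
|---|---|
| $H$, $K$ | Number of monitored steps, maximum number of alarms |
| $\Lambda$ | $\ln(eH/K)$ |
| $a_t$, $a_*$ | Anomaly score, infimum of possible fault scores |
| $R(\lambda)$ | Miss probability of the $\lambda$-monitor |
| $\delta$, $\epsilon$, $\beta$ | Risk tolerance, relative accuracy, probability of calibration failure |
| $N^*$ | Minimax expected number of calibration episodes |
| $\omega$ | Seed of an episode |

The *seed* consists of $\rho$, $x_0$, the tag, and independent uniform variables that drive the kernels in (2) and any randomness in the controller or resumption rule. Two monitors given the same seed produce the same episode until their decisions first differ. Seeds appear only in the proofs, and no algorithm replays one.

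## APPENDIX B: EXTENDED RELATED WORK

Risk control for non-monotone losses is studied in [16]–[18]. There, a calibration sample can be evaluated at every candidate parameter. A closed-loop episode reveals only the outcome of the alarms that were actually raised.

Noisy binary search without a logarithmic overhead is known for a given finite list [13], [14]. Our candidates must be generated during the search, and their risks may be arbitrarily close to the target, so we give a direct analysis.

Three of our devices have earlier sources. The weights (4) are modeled on enumerative coding of sparse binary strings [19]. Interleaving a recursion with increasingly reliable checks appears in [20], and summable tolerances appear in median elimination [21]. The stride update in Appendix H is an up-and-down rule in the manner of [22].

## APPENDIX C: PROOF OF THEOREM 1

Fix $t\le H$, and let $s\le t$ be the last step at which a plan was stored. It exists by Assumption 2. Step $s$ has no fault: for $s=0$ this is Assumption 2, and for $s>0$ a fault would be a miss. Hence $x_s\in\mathcal R_0$ for that plan's tube.

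The inputs at steps $s,\dots,t$ all come from this plan and use only the exact measurement $y$. By induction, $x_{s+j}\in\mathcal R_j$ for $j\le\min\{T+1,\,t+1-s\}$. By (3) and Assumption 1, any further states up to $x_{t+1}$ lie in $\mathcal X_R$. Therefore $x_t,x_{t+1}\in\mathcal X$ and $u_t\in\mathcal U$. ∎

## APPENDIX D: PROOF OF LEMMA 1

Fix $k$ and condition on $\lambda_1,\dots,\lambda_{k-1}$. Then $S_k$ is a fixed function of the seed. Let $\omega$ be the deployment seed.

On $\omega$, the deployed run agrees with the run defining $S_k$ until the deployed monitor alarms in leg $k$. So its first miss is in leg $k$ exactly when the defining run ends with a miss there and all its scores in that leg are below $\lambda_k$. This is the event $S_k(\omega)<\lambda_k$.

The value $S_k(\omega)$ and the $n$ calibration values are conditionally i.i.d. The event says that at most $r-1$ of the other values are at most $S_k(\omega)$. Among any $n+1$ values, at most $r$ have this property. By symmetry, the event has probability at most $r/(n+1)$. Summing over $k$ bounds the miss probability.

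A finite $\lambda_k$ is at least the score of an observed fault, and hence at least $a_*$ almost surely. An infinite $\lambda_k$ raises no alarm. ∎

## APPENDIX E: PROOF OF LEMMA 2

**Weights.** The weights are at least $1$ and decrease in $k$. Summing geometric series and using $(1+K/H)^H\le e^K$ gives

$$\sum_{t=1}^Hv(t,1)\le V:=(2eH/K)^K,\qquad \sum_{t'=t+1}^Hv(t',k+1)\le\tfrac12v(t,k)\quad(k<K).\tag{5}$$

For a seed $\omega$, let $\mu_\omega$ be the measure that places the weight of each disputed step at its tagged score. It is supported on $[\lambda^-,\lambda^+)$. Its total mass $W_I(\omega)$ lies in $\{0\}\cup[1,V]$.

For every $\xi\in[\lambda^-,\lambda^+)$, we claim that

$$W_{(\xi,\lambda^+)}(\omega)=W_I(\omega)-\mu_\omega[\lambda^-,\xi),\qquad W_{(\lambda^-,\xi)}(\omega)\le W_I(\omega)-\tfrac12\mu_\omega[\xi,\lambda^+).\tag{6}$$

The identity holds because both brackets use the same $\lambda^+$-run. For the inequality, suppose first that no silent step of that run has tagged score at least $\xi$. Then the $\xi$-run is the same run, and equality holds.

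Otherwise let $t$, in leg $k$, be the first such step. The $\xi$-run agrees with the $\lambda^+$-run before $t$ and alarms at $t$. Its disputed steps before $t$ weigh at most $\mu_\omega[\lambda^-,\xi)$. Its steps after $t$, if any, lie in legs $k+1$ and beyond. By (5), they weigh at most $v(t,k)/2\le\mu_\omega[\xi,\lambda^+)/2$. This proves (6).

**Potential.** Take $m$ independent seeds. Let $\mu$ be the sum of their measures, and let $Z_I$ be its mass. Put $\psi(0)=0$ and $\psi(z)=1+\ln z$ for $z\ge1$. Define

$$\Phi(I)=\mathbb E\,\psi(Z_I),\qquad q(I)=\mathrm{Prob}(Z_I>0).$$

Then $0\le\Phi(I)\le1+\ln(mV)=\Phi_0$. Call $I$ *settled* if $q(I)<1/2$.

**(a)** Let $d=\mathrm{Prob}(W_I>0)$. If $I$ is settled, then $1/2<(1-d)^m\le e^{-dm}$, so $d<1/m$. When $W_I(\omega)=0$, the $\lambda^-$-run and the $\lambda^+$-run coincide. Hence $R(\lambda^+)\le R(\lambda^-)+d$.

**(b)** By (6), passing to a half does not increase the mass of any seed. It therefore increases neither $\Phi$ nor $q$.

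**(c)** Suppose $q=q(I)\ge1/2$. Let $X$ have the law of the pivot, conditioned on there being one, and put $F(\xi)=\mathrm{Prob}(X<\xi)$. By the definition of a pivot,

$$qF(\xi)=\mathbb E\left[\frac{\mu[\lambda^-,\xi)}{Z_I};\ Z_I>0\right].$$

For $z\ge1$ and $z'\in\{0\}\cup[1,z]$, we have $\psi(z')\le\psi(z)-(1-z'/z)$. For $z'>0$ this follows from $\ln s\le s-1$, and for $z'=0$ from $\psi(z)\ge1$. Sum (6) over the $m$ seeds, apply this inequality and take expectations. For each fixed $\xi$, this gives

$$\Phi(\xi,\lambda^+)\le\Phi(I)-qF(\xi),\qquad \Phi(\lambda^-,\xi)\le\Phi(I)-\tfrac q2\big(1-F(\xi)\big).$$

Both decreases are at least $1/16$ when $F(\xi)\in[1/4,3/4]$.

The second coordinate of $X$ is one of $m$ uniform tags, so $X$ has no atoms. For each integer $j\ge1$, $\mathbb E F(X)^j$ is the probability that a specified one of $j+1$ independent copies of $X$ is the largest. This equals $1/(j+1)$, so $F(X)$ is uniform on $[0,1]$. A pivot with $F\in[1/4,3/4]$ is thus drawn with probability $q/2\ge1/4$. ∎

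## APPENDIX F: PROOF OF LEMMA 3

**Tests.** Write $\bar R=\min\{R,\delta\}$. Call $\mathrm{Test}(\lambda,\gamma,p)$ *accurate* if its result is within $\gamma$ of $\bar R(\lambda)$. All our tests have $\gamma\le\delta$.

Suppose $R(\lambda)\le\delta$ and the test uses $n$ runs. Bernstein's inequality bounds the probability of inaccuracy by

$$2\exp\left(-\frac{n\gamma^2}{2\delta+2\gamma/3}\right)\le p.$$

If $R(\lambda)>\delta$, inaccuracy requires a miss fraction below $\delta-\gamma$. This is no more likely than when $R(\lambda)=\delta$. Since each test uses fresh episodes, the bound holds conditionally on the past.

We now study one pass through the main loop. It makes exactly $M=2^J$ calls at level $0$, where $512\Phi_0\le M\le1024\Phi_0$.

**Few calls are discarded.** Say that a call at level $i\ge1$ *fails* if one of its tested endpoints does not pass. A level-0 call is *discarded* if it lies inside a failed call, and *retained* otherwise.

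An endpoint tested at level $i$ was created and returned by one of the two subcalls. It therefore passed a test at level $i-1$. This includes $i=1$, because $b_0=0$. If both tests of this endpoint are accurate, their results differ by at most $\gamma_{i-1}+\gamma_i=b_i-b_{i-1}$, and the endpoint passes again.

The call contains at most four tests at level $i-1$ and two at level $i$. It thus fails with probability at most $4p_{i-1}+2p_i=10p_i$. The expected number of discarded calls is at most

$$\sum_{i=1}^J\frac M{2^i}\cdot2^i\cdot10p_i\le\frac M{400}.$$

By Markov's inequality, more than $M/16$ calls are discarded with probability at most $0.04$.

**The final bracket is settled.** Call a level-0 call *productive* if its input is settled or the event in Lemma 2(c) occurs. Given the past, each call is productive with probability at least $1/4$. The number of productive calls therefore dominates a $\mathrm{Binomial}(M,1/4)$ variable. By Hoeffding's inequality, it is below $M/8$ with probability at most $e^{-M/32}\le e^{-16}$.

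With probability at least $0.95$, then, at least $M/16\ge32\Phi_0$ calls are both productive and retained. By induction on the level, the retained calls form a chain from $(-\infty,\infty)$ to the final bracket, in which each output is the next input.

Along this chain $\Phi$ never increases. If no bracket in the chain were settled, $\Phi$ would fall by at least $2\Phi_0$, which is impossible. By Lemma 2(b), the final bracket is settled.

**The pass is accepted.** Suppose in addition that the level-$J$ tests are accurate, which fails with probability at most $2p_J$. We have

$$b_J+\gamma_J=\gamma_0+2\sum_{i=1}^J\gamma_i<3\eta.$$

Either $\lambda^-=-\infty$ or $\lambda^-$ passed a level-$J$ test. In both cases $\bar R(\lambda^-)\le\tau+3\eta<\delta$, so $R(\lambda^-)\le\tau+3\eta$. Lemma 2(a) gives $R(\lambda^+)\le\tau+4\eta$. Similarly, $R(\lambda^+)\ge\tau-3\eta$ unless $\lambda^+=\infty$.

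If the test producing $Q$ is also accurate, the pass is accepted. Acceptance therefore has probability at least $0.95-2p_J-\beta/2\ge1/2$. The passes are independent, so their expected number is at most $2$.

**Correctness.** The probability that any pass has an inaccurate $Q$ is at most $2\cdot\beta/2=\beta$. Otherwise the output satisfies $\bar R(\hat\lambda)\le\tau+6\eta<\delta$, and hence $R(\hat\lambda)\le\delta$. Unless $\hat\lambda=\infty$, it also satisfies

$$R(\hat\lambda)\ge\tau-6\eta=\delta-14\eta\ge(1-\epsilon)\delta.$$

**No baseless alarms.** A finite upper endpoint $\xi$ is created only after a test result above $\tau>0$. Some $\xi$-run then ended at a fault whose tagged score was below $\xi$. Every alarm of the $\xi$-monitor has a score at least as large as that fault's score, which is almost surely at least $a_*$.

**Cost.** A level-$i$ test uses $n_i=O((i+1)^5/(\epsilon^2\delta))$ episodes. One pass uses at most

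$$Mm+\sum_{i=0}^J\frac M{2^i}\cdot2n_i+O\left(\frac{\ln(4/\beta)}{\epsilon^2\delta}\right)=O\left(\frac{\Phi_0+\ln(1/\beta)}{\epsilon^2\delta}\right)$$

episodes. Finally, $\Phi_0=O(K\Lambda+\ln(1/(\epsilon\delta)))$. ∎

## APPENDIX G: PROOF OF THEOREM 2

Algorithm 2 with $r=1$ and $n=\lceil K/\delta\rceil-1$ uses fewer than $K^2/\delta$ episodes. By Lemma 1, its monitor misses with probability at most $\delta$.

Now run Algorithm 3 with risk tolerance $\delta/2$, $\beta=\delta/2$ and $\epsilon=1/2$. By Lemma 3, it uses $O((K\Lambda+\ln(1/\delta))/\delta)$ episodes in expectation. Its monitor misses with probability $\mathbb E R(\hat\lambda)\le\delta/2+\beta=\delta$.

Choose the algorithm with the smaller bound. Almost surely, neither monitor raises a baseless alarm. Theorem 1 turns the miss bound into the safety bound. It also shows that calibration is safe, since the supervisor never misses. ∎

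## APPENDIX H: PROOF OF THEOREM 3

### 1. The plant

The state is $(o,c)\in\{0,1\}\times\{0,1,2\}$, starting at $(0,0)$. The bit $o$ indicates an obstacle. The value $c$ records whether the robot last waited, moved or collided. With input $u\in\mathcal U=\{0,1\}$ and disturbance $w=(w^0,w^1)\in\{0,1\}^2$, let

$$o_{t+1}=(1-u_t)w^0_t+u_tw^1_t,\qquad c_{t+1}=u_t(1+o_t).$$

Take $\mathcal X=\mathcal X_R=\{c\le1\}$, $\pi_R=0$, $y=c$ and $z=(a,c)$. Perception reports $\hat x=(0,c)$, and $\mathcal E=\{0\}$. A fault is therefore an unseen obstacle. The MPC has $T=0$, the exact tube and cost $-u$. The robot resumes at the step after an alarm. Assumptions 1 and 2 hold.

Up to the first miss, silence gives $u=1$ and an alarm gives $u=0$. A miss gives $c=2$ and makes the episode unsafe. Before a miss, a deployed monitor learns only the scores and its own decisions. A supervisor also learns the faults.

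A *script* specifies the score and fault at each step as a function of $\rho$ and the earlier decisions. Every script is realized by a context of the form (2). Indeed, $x_{0:t}$ reveals $u_{0:t-1}$, which determines $a_t$ given $\rho$. The two entries of $w_t$ specify the next fault for the two values of $u_t$. In particular, this realizes Example 1.

### 2. The contexts

Let $G=\min\{K,\lfloor H/5\rfloor\}$. Let $D$ be the largest power of two not exceeding $\min\{G,\log_5(H/G)\}$, a quantity that is at least $1$. Put $L=GD$ and $\alpha=128\delta\le1$.

We have $G\ge K/10$ and $H/G\ge\max\{5,H/K\}$, so $\Lambda\le3\log_5(H/G)$. It follows that $D\ge\min\{K,\Lambda\}/20$, and

$$L\ge K\min\{K,\Lambda\}/200.\tag{7}$$

Consider the tree of words of length at most $L$ over a four-letter alphabet. Number the words $1,2,\dots$ in postorder, and let $s(\sigma)$ be the number of $\sigma$. The words with prefix $\sigma$ receive consecutive numbers, of which $s(\sigma)$ is the largest.

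There is one context for each word $\theta$ of length $L$. Write $\theta[j]$ for its prefix of length $j$. The numbering gives

$$\sigma\text{ does not begin with }\theta[j]\quad\Longrightarrow\quad s(\sigma)>s(\theta[j])\ \text{ or }\ s(\sigma)<s(\theta).\tag{8}$$

The environment $\rho$ has three independent parts:

- The episode is *active* with probability $\alpha$.
- Each index $1,\dots,L$ is *marked* independently with probability $1/2$.
- A variable $\kappa$ equals $0$ with probability $1/2$, and each of $1,\dots,G$ with probability $1/(2G)$.

An inactive episode *idles*, showing score $0$ and no faults. An active episode proceeds in stages, starting with *level* $\ell_0=0$ and *stride* $d_1=D$. Stage $k$ has *target* $j_k=\ell_{k-1}+d_k$ and runs as follows.

1. List the words that extend $\theta[\ell_{k-1}]$ by $1$ to $D$ letters. Show their numbers as scores, one per step in increasing order, until an alarm occurs or the list ends.
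2. The step showing $\theta[\ell_{k-1}+1]$ is faulty if $\ell_{k-1}+1$ is marked. The step showing $\theta[j_k]$ is faulty if $\kappa=k$. There are no other faults.
3. If an alarm occurs at the word $\sigma$, let $\ell_k$ be the length of the longest common prefix of $\sigma$ and $\theta$. Without an alarm, let $\ell_k=\ell_{k-1}$.
4. The stage *stalls* if $\ell_k=\ell_{k-1}$, and it is *short* if $\ell_k<j_k$. If it does not stall, set $d_{k+1}=d_k/2$ when it is short and $d_{k+1}=\min\{2d_k,D\}$ otherwise.
5. If the stage stalls, or $k=\kappa$, or $k=G$, idle for the rest of the episode.

A short stage that does not stall has $d_k\ge2$, so strides remain powers of two in $[1,D]$. All words shown in stage $k$ have length at most $kD\le L$. The stages use at most $G\le K$ alarms and at most $G(4+\dots+4^D)\le G5^D\le H$ steps. The script is therefore well defined, and the monitor is consulted at every step of every stage.

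Every fault occurs at a prefix of $\theta$. Hence any alarm at a score below $s(\theta)$ is baseless.

Draw $\theta$ uniformly. Fix a $\delta$-valid procedure that uses at most $N<\infty$ episodes in expectation in every context. We condition on the internal randomness of the procedure and its monitor whenever we treat their strategies as deterministic.

### 3. Each letter can be guessed only twice

Fix a deterministic strategy, supervised or not. Its *base episode* is the active episode with $\kappa=0$. Let $\ell$ be the final level of that episode.

**Lemma 4.** Let $1\le j\le L$. Condition on $\theta[j-1]$ and on the marks. Suppose that $j$ is unmarked and that the $j$-th letter of $\theta$ is uniform. Then $\mathrm{Prob}(\ell\ge j)\le1/2$. Moreover, the event $\ell\ge j-1$ is determined by $\theta[j-1]$ and the marks of $1,\dots,j-1$.

*Proof.* In a stage that starts below level $j-1$, the scores and faults depend only on $\theta[j-1]$ and the first $j-1$ marks. These data therefore determine the episode up to the first alarm at a word $\sigma$ beginning with $\theta[j-1]$, and whether such an alarm occurs. For $j=1$, the episode already starts at level $j-1$ and there is no $\sigma$. This proves the second claim.

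That alarm reaches level $j$ only if $\sigma$ has a $j$-th letter equal to that of $\theta$. Otherwise the level is exactly $j-1$. The next stage, if there is one, has no fault, and its scores depend only on $\theta[j-1]$. Its alarm word $\sigma'$, if any, is thus the same for all remaining values of the letter. Unless $\sigma'$ has the correct $j$-th letter, the stage stalls. At most two of the four values lead to $\ell\ge j$. ∎

**Lemma 5.** In every base episode, $\sum_k(j_k-\ell)_+\le4D$, where the sum is over the stages that occur.

*Proof.* A stage with $j_k>\ell$ is short and contributes at most $d_k$. We claim that at most two such stages share a stride $d$.

Suppose that $k<k'<k''$ do. Stages $k$ and $k'$ do not stall, so each lowers the stride to $d/2$. For the stride to return to $d$, some stage with stride $d/2$ must be non-short, and it raises the level by at least $d/2$. This happens between $k$ and $k'$, and again between $k'$ and $k''$. Hence $\ell\ge\ell_{k-1}+d=j_k$, a contradiction.

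The sum is therefore at most $2(1+2+4+\dots+D)\le4D$. ∎

### 4. Calibration reveals few letters

After each calibration episode, we give the procedure $\rho$ and a prefix of $\theta$, which it is free to ignore. We maintain the following invariant. If the revealed prefix has length $n$, then the other letters are independent and uniform given everything seen or revealed. Initially $n=0$.

An inactive episode leaves $n$ unchanged. For an active episode, consider the base episode with the same strategy and marks, and reveal the prefix of length

$$n'=\min\big\{L,\ \max\{n,\ \ell+1,\ j_\kappa\}\big\}.$$

Here $j_\kappa=0$ if $\kappa=0$ or the base episode does not reach stage $\kappa$.

Fix $\rho$. Any word that agrees with $\theta$ in its first $\min\{L,\ell+1\}$ letters produces the same base episode, and hence the same $n'$. The actual episode follows the base episode before stage $\kappa$. In stage $\kappa$ it depends additionally only on $\theta[j_\kappa]$, and afterwards it idles. If there is no stage $\kappa$, the two episodes coincide. Thus all words beginning with $\theta[n']$ give the same observations and the same $n'$. This preserves the invariant.

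For $j>n$, index $j$ is unmarked with probability $1/2$, independently of $\theta$ and the earlier marks. Lemma 4 gives

$$\mathrm{Prob}(\ell\ge j)\le\left(\tfrac12+\tfrac12\cdot\tfrac12\right)\mathrm{Prob}(\ell\ge j-1).$$

Therefore $\mathbb E(\ell-n)_+\le\sum_{i\ge1}(3/4)^i=3$. The base episode is independent of $\kappa$, so Lemma 5 gives $\mathbb E(j_\kappa-\ell)_+\le4D/(2G)\le2$. Since

$$n'-n\le(\ell-n)_++1+(j_\kappa-\ell)_+,$$

each episode increases $n$ by at most $6\alpha$ in conditional expectation.

The decision to start an episode depends only on the past. Summing over episodes, the final revealed length $n_f$ satisfies

$$\mathbb E\,n_f\le6\alpha N.\tag{9}$$

For the same reason, the invariant holds when the procedure stops.

### 5. Deployment requires many letters

The deployed monitor's *dry episode* is its base episode with no marks. Let $\ell$ now denote the final level of the dry episode. When $n_f\le L/2$, apply Lemma 4 with $j=\lfloor L/2\rfloor+1>n_f$. This gives

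$$\mathrm{Prob}(\ell\le L/2)\ge\tfrac12\,\mathrm{Prob}(n_f\le L/2).\tag{10}$$

Call a deployed episode *bad* if it has a miss or a baseless alarm. Fix $\theta$ and a deterministic monitor with $\ell\le L/2$. We show that an active episode is bad with probability at least $1/8$.

The monitor cannot see faults. An active episode therefore has the same scores and decisions as the dry episode until its first miss or, if $\kappa\ge1$, the end of stage $\kappa$.

*Case 1: the dry episode has an alarm below $s(\theta)$.* Every active episode with $\kappa=0$ either misses or raises this alarm. It is bad, and $\kappa=0$ has probability $1/2$.

In the other cases, (8) shows that stage $k$ of the dry episode passes $\theta[j]$ in silence whenever $\ell_k<j\le\ell_{k-1}+D$.

*Case 2: there is no such alarm, and some stage $k$ stalls.* That stage passes $\theta[\ell_{k-1}+1]$ in silence. The episode is bad if $\kappa=0$ and this index is marked, which has probability $1/4$.

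*Case 3: there is no such alarm, and no stage stalls.* All $G$ stages occur. Let $A$ be the number of short stages, each of which halves the stride. Each non-short stage with stride below $D$ doubles it. The stride starts at its maximum, so there are at most $A$ stages of this second kind. Every other stage raises the level by $D$, so there are at most $\ell/D\le G/2$ of those.

It follows that $G\le2A+G/2$, that is, $A\ge G/4$. A short stage $k$ passes $\theta[j_k]$ in silence, so the episode is bad if $\kappa=k$. These events have total probability $A/(2G)\ge1/8$.

### 6. Conclusion of the proof

By validity, the deployed episode is bad with probability at most $2\delta$ in every context. Combining the three cases with (10),

$$2\delta\ge\frac\alpha{16}\,\mathrm{Prob}(n_f\le L/2)=8\delta\,\mathrm{Prob}(n_f\le L/2).$$

Hence $\mathrm{Prob}(n_f>L/2)\ge3/4$, and $\mathbb E\,n_f\ge3L/8$. By (9) and (7),

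$$N\ge\frac L{16\alpha}=\frac L{2048\,\delta}\ge2^{-19}\,\frac{K\min\{K,\Lambda\}}\delta.\qquad∎$$
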